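\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite,url}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Threshold Optimality for Age Aware Content Fetching and Broadcast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a service provider that fetches a sensor's content and broadcasts it to users. Content updates and requests are Bernoulli processes with positive rates. Each fetch has a positive cost, and each request left with the old copy has a nonnegative, convex, increasing age cost. For identical users, Koley, Krishna, Singh and Mahendran showed that the average cost is minimized by a policy that fetches only on request, once the time since the last fetch reaches a threshold that is non-increasing in the number of requests. We give a short, self-contained proof. A change of variable turns the Bellman equation into a scalar recursion, and one inequality shows that its bounded solutions are monotone. No value iteration, discounting or case analysis is needed. The same recursion proves that the Bellman equation has a bounded solution and that their fixed point equation for the optimal cost has exactly one root.
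\end{abstract}

\section{Introduction}

Many monitoring applications buy sensor data instead of operating sensors. In a {\em Sensing-as-a-Service} (S2aaS) system, a {\em sensor cloud service provider} (SCSP) obtains the measurements and passes them on to its users. Fetching often is expensive, while fetching rarely leaves the users with stale data. Staleness can be measured by the version age of information (VAoI), the number of updates that a copy has missed~\cite{yates}.

Koley et al.~\cite{koley} study this tradeoff when one broadcast refreshes all the users. Their main theorem says that the optimal policy is of threshold type. Their second theorem says that the fixed point equation from which they compute the thresholds has a unique solution. We derive both from one scalar recursion.

\subsection{Related work}

Koley et al.~\cite{koley} take the existence of a solution of the Bellman equation from~\cite{bertsekas}. They obtain its monotonicity by an appeal to relative value iteration on a countable state space. A further lemma, with three cases, rules out fetching without a request. For the fixed point theorem they compare two runs of their algorithm, using two more lemmas and three more cases.

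Liu et al.~\cite{liu} prove threshold optimality for a single Bernoulli request stream, which corresponds to one user here. They restrict the class of policies by two sample path arguments and then pass through a discounted problem. Hsu~\cite{hsu} uses vanishing discount for a related problem with random packet arrivals. Tripathi and Modiano~\cite{tripathi} solve a single source problem in which the age cost is paid in every slot.

Avrachenkov et al.~\cite{avrachenkov} obtain monotone thresholds for partially observed restart problems, through value iteration and vanishing discount. Their average cost result assumes bounded running costs.

Treating the unknown average cost as a parameter and solving for it last is a classical device in fractional programming~\cite{dinkelbach}, replacement theory~\cite{aven} and optimal stopping~\cite[Ch.~6]{ferguson}. Our backward recursion and its constant tail appear, in another variable, in~\cite[Sec.~III-A]{koley}, where they are deduced from the threshold theorem. We reverse this order. Written with a positive part, the recursion needs no knowledge of the policy, and the threshold theorem can be read off from it.

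\subsection{Our Contributions}
All results assume the model of Section~\ref{sec:model}, in which the fetching cost and the update and request probabilities are positive and the age costs are nonnegative.
\begin{enumerate}
\item We prove all three parts of~\cite[Theorem~1]{koley} from one lemma of a few lines (Lemma~\ref{lem:u}). It replaces both the value iteration and the case analysis.
\item We prove~\cite[Theorem~2]{koley} by the intermediate value theorem. This also constructs the relative cost function, so the proofs quote no result on Markov decision processes (MDPs).
\item The same proofs cover heterogeneous users. They also give an explicit damping parameter for the fixed point iteration, whose choice is left open in~\cite[Remark~1]{koley}.
\end{enumerate}

\section{System Model}\label{sec:model}

We use the slotted model of~\cite{koley}, with one sensor, one SCSP and $N$ users. The users are identical until Section~\ref{sec:het}.

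\paragraph*{Content updates and requests}
In each slot the content is updated with probability $p\in(0,1]$, and each user requests it with probability $q\in(0,1]$, all independently. The number of requests $m(t)\in\{0,\dots,N\}$ is therefore distributed as $M\sim\mathrm{Binomial}(N,q)$.

\paragraph*{Age dynamics}
Let $\tau(t)\ge1$ be the time since the last fetch. A fetch at time $t$ gives $\tau(t+1)=1$. Otherwise $\tau(t+1)=\tau(t)+1$. At age $\tau$ the VAoI is $V_\tau\sim\mathrm{Binomial}(\tau,p)$.

\paragraph*{Costs}
A fetch, together with its broadcast, costs $C_f>0$. In a slot without a fetch, each request costs $C_a(V_\tau)$, where $C_a$ is nonnegative, convex and increasing, and hence unbounded. Put $c(\tau)=\E[C_a(V_\tau)]$, which is $\bar C_{av}(\tau)$ in~\cite{koley}. We use only that
\[
0\le c(1)\le c(2)\le\cdots,\qquad c(\tau)\to\infty .
\]
This holds because $V_\tau$, realized as a sum of Bernoulli variables, increases to infinity almost surely.

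\paragraph*{Actions}
The SCSP observes the state $S(t)=(\tau(t),m(t))$ and either fetches (action~$1$) or waits (action~$0$). The stage cost $C(t)$ is $C_f$ or $m(t)c(\tau(t))$, respectively. Policies may be randomized and history dependent. A policy is {\em optimal with cost $\bar\theta$} if, from every initial state,
\begin{equation}
\frac1T\,\E\Big[\sum_{t=1}^T C(t)\Big] \label{eq:avg}
\end{equation}
tends to $\bar\theta$ under it and has lower limit at least $\bar\theta$ under every policy.

\section{Optimal Policy}

The Bellman equation of this MDP is
\begin{align}
\bar h(\tau,m)+\bar\theta=\min\{&C_f+\bar h_{av}(1),\nonumber\\
&mc(\tau)+\bar h_{av}(\tau+1)\},\label{eq:bellman}
\end{align}
where $\bar h_{av}(\tau)=\E[\bar h(\tau,M)]$. The relative cost function is its bounded solution $\bar h$. Theorem~\ref{thm:fixed} constructs this solution. Remark~\ref{rem:bounded} shows that it is unique up to a constant and that requiring boundedness loses nothing. As in~\cite{koley}, let $\bar\pi$ be the policy that fetches exactly when the first term of the minimum is at most the second.

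We work with the variable
\begin{equation}
u(\tau)=C_f+\bar h_{av}(1)-\bar h_{av}(\tau),\label{eq:u}
\end{equation}
so that $u(1)=C_f$. The first term of the minimum minus the second is $u(\tau+1)-mc(\tau)$. Hence
\begin{equation}
\bar\pi(\tau,m)=1\iff mc(\tau)\ge u(\tau+1).\label{eq:rule}
\end{equation}
Thus $u(\tau+1)$ is the total age cost at which waiting stops being worthwhile. With $x^+=\max\{x,0\}$, the right side of~\eqref{eq:bellman} is
\[
C_f+\bar h_{av}(1)-\big(u(\tau+1)-mc(\tau)\big)^+ .
\]
Averaging~\eqref{eq:bellman} over $m$ therefore gives, with $\theta=\bar\theta$,
\begin{equation}
u(\tau)=\theta+\phi_\tau\big(u(\tau+1)\big),\qquad\tau\ge1,\label{eq:rec}
\end{equation}
where
\[
\phi_\tau(x)=\E\big[(x-Mc(\tau))^+\big].
\]
Each $\phi_\tau$ is non-decreasing, $1$-Lipschitz and zero on $(-\infty,0]$. Also, $\phi_{\tau+1}\le\phi_\tau$.

The next lemma gives the two properties of $u$ that we need.

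\begin{lemma}\label{lem:u}
Let $u$ satisfy~\eqref{eq:rec} for some real $\theta$.\\
(a) If $u$ is bounded, then $u$ is non-increasing.\\
(b) If $u(1)>0$, then $u(\tau)>0$ for all $\tau$.
\end{lemma}
\begin{IEEEproof}
(a) The increments $d(\tau)=u(\tau+1)-u(\tau)$ satisfy
\[
d(\tau)\le\phi_\tau(u(\tau+2))-\phi_\tau(u(\tau+1))\le d(\tau+1)^+ .
\]
So $d(\tau)>0$ would force $d(\tau)\le d(\tau+1)\le\cdots$, and $u$ would be unbounded.

(b) If $u(\tau+1)\le0$, then $u(\tau)=\theta\le u(\tau+1)\le0$ by~\eqref{eq:rec}. Repeating this gives $u(1)\le0$.
\end{IEEEproof}

Combining the lemma with~\eqref{eq:rule} gives the main theorem of~\cite{koley}.

\begin{theorem}\label{thm:main}
Let $(\bar\theta,\bar h)$ be any bounded solution of~\eqref{eq:bellman}; one exists by Theorem~\ref{thm:fixed}. Then $\bar\pi$ is optimal with cost $\bar\theta$, and the following hold.
\begin{enumerate}
\item $\bar\pi(\tau,0)=0$ for all $\tau\ge1$.
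\item For $1\le m\le N$, the threshold
\begin{align*}
\bar\tau(m)=\min\{\tau:\ &\bar h_{av}(\tau+1)\\
&\ge C_f+\bar h_{av}(1)-mc(\tau)\}
\end{align*}
is finite, and $\bar\pi(\tau,m)=1$ if and only if $\tau\ge\bar\tau(m)$.
\item $\bar\tau(m-1)\ge\bar\tau(m)$ for $1\le m\le N$, where $\bar\tau(0)=\infty$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\subsection{Computation of the thresholds}

We now solve~\eqref{eq:rec} for a trial cost $\theta\ge0$. Let $r=1-(1-q)^N$ be the probability of at least one request, and let
\[
K(\theta)=\min\{\tau\ge1: c(\tau)\ge\theta/r\}.
\]
For $0\le x\le c(\tau)$ we have $\phi_\tau(x)=(1-r)x$. So the constant $\theta/r$ satisfies~\eqref{eq:rec} at every $\tau\ge K(\theta)$, and
\begin{equation}
u_\theta(\tau)=
\begin{cases}
\theta/r, & \tau\ge K(\theta),\\
\theta+\phi_\tau(u_\theta(\tau+1)), & \tau<K(\theta)
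\end{cases}\label{eq:utheta}
\end{equation}
defines a bounded solution of~\eqref{eq:rec} in finitely many steps. It remains to arrange that $u_\theta(1)=C_f$. This is the equation $f(\theta)=\theta$, where
\begin{equation}
f(\theta)=C_f-\phi_1(u_\theta(2))=C_f+\theta-u_\theta(1).\label{eq:f}
\end{equation}
The map $f$ is the one computed by~\cite[Algorithm~1]{koley} (see Remark~\ref{rem:alg}), so the next result contains~\cite[Theorem~2]{koley}.

\begin{theorem}\label{thm:fixed}
The equation $f(\theta)=\theta$ has exactly one solution $\bar\theta\ge0$, and $0<\bar\theta\le C_f$. For this $\bar\theta$, equation~\eqref{eq:bellman} has a bounded solution with $\bar h_{av}=C_f-u_{\bar\theta}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fixed}, which does not use Theorem~\ref{thm:main}.
\end{IEEEproof}

The fixed point is thus the optimal cost, and $\bar\tau(m)$ is the first $\tau$ with $mc(\tau)\ge u_{\bar\theta}(\tau+1)$. The following remarks connect these results with~\cite{koley}. The two proofs do not depend on them.

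\begin{remark}[Boundedness and uniqueness]\label{rem:bounded}
Let $\bar h$ be any solution of~\eqref{eq:bellman} with the optimal cost $\bar\theta$. Its $u$ determines it up to a constant. If $q<1$, then $\phi_\tau$ is strictly increasing on $[0,\infty)$. Since $u>0$, recursion~\eqref{eq:rec} determines $u$ forward from $u(1)=C_f$. So $u=u_{\bar\theta}$, and boundedness is automatic.

If $q=1$ and $\bar h$ is bounded, then~\eqref{eq:rec} gives $u(\tau)=\bar\theta$ for all large $\tau$, and again $u=u_{\bar\theta}$. Here boundedness cannot be dropped. For $N=q=C_f=1$ and $c(\tau)=2\tau$ we have $\bar\theta=1$. The sequence $u(\tau)=1+(\tau-1)^2$ then solves~\eqref{eq:rec}, but its rule~\eqref{eq:rule} fetches only at $\tau=1$.
\end{remark}

\begin{remark}[The algorithm of~\cite{koley}]\label{rem:alg}
That algorithm runs~\eqref{eq:utheta} downward from $K(\theta)$, in the variable $\bar g=C_f-u_\theta$. In place of $\phi_{\tau-1}(u_\theta(\tau))$ it uses
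\[
\sum_{k\le m}\mathbb{P}(M=k)\big(u_\theta(\tau)-kc(\tau-1)\big).
\]
The counter $m$ starts at $1$, is never lowered, and is raised while $m<N$ and $(m+1)c(\tau-1)\le u_\theta(\tau)$. The sum equals $\phi_{\tau-1}(u_\theta(\tau))$ when $m$ is the largest $k\le N$ with $kc(\tau-1)\le u_\theta(\tau)$. This largest $k$ is at least $1$ at $\tau=K(\theta)$, and by Lemma~\ref{lem:u}(a) it can only grow as $\tau$ decreases. So the counter always equals it. The two output formulas of the algorithm are then~\eqref{eq:f} for $m=N$ and for $m<N$. If $K(\theta)=1$, its loop is empty and we read the output from~\cite[Eqs.~(10), (18)]{koley}. These give $C_f-(1-r)\theta/r$, which is again~\eqref{eq:f}.
\end{remark}

\begin{remark}[Damping]
Let $D=K(C_f)-1+1/r$. For $\theta\in[0,C_f]$, the value $u_\theta(1)$ arises from $\theta/r$ by $K(C_f)-1$ steps of~\eqref{eq:rec}, so its difference quotients in $\theta$ lie in $[1,D]$. For $0<\alpha\le1/D$, those of $\alpha f(\theta)+(1-\alpha)\theta$ therefore lie in $[0,1-\alpha]$. Hence, from any $\theta^0\in[0,C_f]$, the iterates $\theta^{l+1}=\alpha f(\theta^l)+(1-\alpha)\theta^l$ move monotonically toward $\bar\theta$, and $|\theta^l-\bar\theta|\le(1-\alpha)^lC_f$.
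\end{remark}

\subsection{Heterogeneous users}\label{sec:het}

Let user $i$ have request probability $q_i\in(0,1]$ and a nonnegative, non-decreasing, unbounded expected age cost $c_i$. Replace $m$ by the request vector $\mathbf s\in\{0,1\}^N$ and $mc(\tau)$ by $\sum_i s_ic_i(\tau)$, and average over $\mathbf s$ in $\bar h_{av}$ and $\phi_\tau$. Take $r=1-\prod_i(1-q_i)$, and define $K(\theta)$ with $\min_i c_i$ in place of $c$.

The proofs of Lemma~\ref{lem:u} and of both theorems then apply unchanged. The optimal policy never fetches at $\mathbf s=\mathbf 0$, each other $\mathbf s$ has a finite threshold, and adding a requesting user cannot raise the threshold. The $2^N$ request vectors need not be sorted by cost.

\section{Conclusion}
In the variable $u$, the Bellman equation of the fetching and broadcast problem is a scalar recursion. Positivity and monotonicity of its solution in the age give the threshold theorem. Continuity and monotonicity in the trial cost give the fixed point theorem. We have not addressed the Whittle index policy of~\cite{koley}, whose asymptotic optimality is observed there in simulations.

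\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The sequence $u$ in~\eqref{eq:u} is bounded, and $u(1)=C_f>0$. By Lemma~\ref{lem:u}, it is positive and non-increasing. By~\eqref{eq:rule}, $\bar\pi$ fetches exactly when $mc(\tau)\ge u(\tau+1)$.

\paragraph*{Part 1}
For $m=0$ this inequality fails, because $u>0$.

\paragraph*{Part 2}
For $m\ge1$ its left side is non-decreasing and unbounded in $\tau$, and its right side is non-increasing. So it holds exactly from some finite $\tau$ onward. By~\eqref{eq:u}, that $\tau$ is $\bar\tau(m)$.

\paragraph*{Part 3}
If it holds for $m-1$, then it holds for $m$, because $c\ge0$.

\paragraph*{Optimality}
We include the standard telescoping argument~\cite[Ch.~V]{ross}. Under any policy,~\eqref{eq:bellman} gives
\[
\E[C(t)]\ge\bar\theta+\E[\bar h(S(t))]-\E[\bar h(S(t+1))],
\]
with equality under $\bar\pi$. Sum over $t\le T$ and divide by $T$. Since $\bar h$ is bounded,~\eqref{eq:avg} is at least $\bar\theta-O(1/T)$ under every policy and tends to $\bar\theta$ under $\bar\pi$. \hfill$\blacksquare$

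\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

We must solve $u_\theta(1)=C_f$. Since $u_\theta(1)\ge\theta$, only $\theta\in[0,C_f]$ can be a solution. On this interval, $u_\theta(K(C_f))=\theta/r$ is continuous and strictly increasing in $\theta$. Recursion~\eqref{eq:rec} passes both properties from $u_\theta(\tau+1)$ to $u_\theta(\tau)$, and hence to $u_\theta(1)$. As
\[
u_0(1)=0<C_f\le u_{C_f}(1),
\]
there is exactly one solution $\bar\theta$, and it lies in $(0,C_f]$.

Now define the bounded function
\[
\bar h(\tau,m)=C_f-\bar\theta-\big(u_{\bar\theta}(\tau+1)-mc(\tau)\big)^+ .
\]
By~\eqref{eq:rec}, $\bar h_{av}=C_f-u_{\bar\theta}$, and in particular $\bar h_{av}(1)=0$. The definition of $\bar h$ therefore reads
\[
\bar h(\tau,m)+\bar\theta=\min\{C_f,\ mc(\tau)+\bar h_{av}(\tau+1)\},
\]
which is~\eqref{eq:bellman}. \hfill$\blacksquare$

\end{document}
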